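\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\K{\mathbf{K}}
\def\G{\mathbf{G}}
\def\B{\mathbf{B}}
\def\HH{\mathcal{H}}
\def\vol{{\rm vol}}
\def\dv{{\rm div}\,}

\begin{document}
\title{A robust L\"owner-John theorem with polynomials of low degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what degree a polynomial $g$ needs for its sublevel set $\G=\{x:g(x)\le1\}$ to fit a convex body $\K\subset\R^n$ in volume. If $\G$ must contain all of $\K$, then for some bodies the degree must be proportional to $n$, even for $\vol(\G)\le 2^n\vol(\K)$. We show that this changes once a small fraction of outliers is allowed. For every convex body $\K$ and $0<\epsilon\le1/2$ there is a polynomial, not homogeneous in general, of degree at most $(\epsilon^{-1}\log 2n)^C$ such that $\G$ covers a fraction $1-\epsilon$ of $\K$ and $\vol(\G)\le(1+\epsilon)^n\vol(\K)$. Here $C$ is a universal constant. If $\K$ is symmetric, there is also a homogeneous $g$ of degree at most $C\epsilon^{-12}$, whatever the dimension, with $\vol(\G)=\vol(\K)$ and $\vol(\G\cap\K)\ge(1-\epsilon)^n\vol(\K)$. These are polynomial analogues of the slicing theorem and of Milman's $M$-ellipsoid theorem, with constants arbitrarily close to $1$. The sets $\G$ need not be convex.
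\end{abstract}
\maketitle

\section{Introduction}

Covering a set by a simpler one that wastes little volume is a basic operation in statistics, control and optimization. The standard choice is the L\"owner-John ellipsoid. Lasserre \cite{lasserre} proposed to replace ellipsoids by sublevel sets $\G=\{x:g(x)\le 1\}$ of forms of even degree $d$. Since $\vol(\G)$ is then a constant multiple of $\int e^{-g}$, finding the smallest $\G$ that contains a given body is a convex problem with a unique solution. He also pointed to the same problem for non homogeneous $g$, where this formula is not available; see also Dabbene and Henrion \cite{dabbene}.

The reason to raise the degree is to get a better fit, so one would like to know \emph{which degree gives a good fit}. For a fixed symmetric convex body $\K$ the optimal volume tends to $\vol(\K)$ as $d\to\infty$; see Alonso-Guti\'errez et al.\ \cite{alonso}. A theorem of Barvinok \cite{barvinok} gives $\K\subset\G\subset(1+\epsilon)\K$ with $d$ of order $n\epsilon^{-1}\log(1/\epsilon)$, and lower bounds for such inclusions are studied by Li \cite{li}. But a polynomial of degree proportional to $n$ has exponentially many coefficients, and it is no longer a simple description of $\K$.

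\subsection*{A robust data fitting problem}
In statistics, the minimum volume ellipsoid is only required to cover most of the data \cite{rousseeuw}. The corresponding problem for polynomials is the following.

\smallskip
{\em $\mathbf{P}_\epsilon$: Given a convex body $\K\subset\R^n$, minimize the volume of $\G=\{x:g(x)\le1\}$ over all polynomials $g$ of degree at most $d$ such that $\vol(\G\cap\K)\ge(1-\epsilon)\vol(\K)$.}
\smallskip

As usual, the loss is measured by the volume ratio $(\vol(\G)/\vol(\K))^{1/n}$. Two deep results describe what ellipsoids can do. By the slicing theorem of Klartag and Lehec \cite{slicing}, some ellipsoid is feasible for $\mathbf{P}_\epsilon$ with a volume ratio bounded in terms of $\epsilon$ alone. By Milman's theorem \cite{milman}, some ellipsoid with the same volume as $\K$ meets $\K$ in a volume at least $c^n\vol(\K)$. With ellipsoids neither constant can be brought close to $1$, already for the cube.

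\subsection*{Contribution}
We show that polynomials of low degree bring both constants arbitrarily close to $1$.

- (a) For every convex body, $\mathbf{P}_\epsilon$ has a feasible solution with volume ratio at most $1+\epsilon$ as soon as $d\ge(\epsilon^{-1}\log 2n)^C$ (Theorem \ref{main}).

- (b) The outliers cannot be avoided. Without them, for each $2\le d\le n$ some symmetric convex body forces a volume ratio at least $c\sqrt{n/(d\log(2n/d))}$ (Proposition \ref{lower}).

- (c) For symmetric convex bodies, Milman's theorem holds with $c=1-\epsilon$ if the quadratic form is replaced by a form of degree at most $C\epsilon^{-12}$ (Theorem \ref{hom}). This degree does not depend on $n$.

Approximating a function on $\K$ by a polynomial is not enough for these results, because $\vol(\G)$ depends on the values of $g$ on all of $\R^n$. We keep the functional $\int e^{-g}$ of \cite{lasserre}, which still bounds the volumes of sublevel sets from above. We work with a family of polynomials for which $\int e^{-g}\le1$ holds identically. If a measure is uniformly log-concave, a recent approximation theorem of Bizeul and Klartag (Lemma \ref{jackson}) shows that some member of this family nearly attains its entropy.

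The uniform measure on $\K$ is not uniformly log-concave, but it becomes so after conditioning on a very noisy observation. The resulting polynomial depends on that observation. The main work for (a) is to make this dependence polynomial too, after which the noise can be frozen.

\subsection*{On the computational side}
For fixed $\epsilon$, the polynomial in (a) has quasi-polynomially many coefficients, and the form in (c) has polynomially many. It follows that the sample version of $\mathbf{P}_\epsilon$ needs only quasi-polynomially many random points (Corollary \ref{sample}). These are existence results. We give no efficient algorithm, and the exponents are large and have not been optimized.

\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}
Throughout, $n\ge2$ and $C,c,C_1,\dots$ are positive universal constants. We write $\R[x]_d$ for the polynomials of degree at most $d$, $\B$ for the Euclidean unit ball and $\|\cdot\|_\K$ for the gauge of $\K$. The Euclidean norm of a vector or tensor is $|\cdot|$. The vectors $Z,Z',Z''$ have the standard Gaussian law $\gamma$ and are independent of each other and of the other given random vectors.

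For a random vector $\xi$, let $\xi_r$ be the sum of $\xi$ and an independent Brownian motion at time $r>0$. If $e^{-V_r}$ is the density of $\xi_r$, then $\nabla V_r$ is its \emph{score} and $J(\xi_r)=\E|\nabla V_r(\xi_r)|^2\le n/r$. With $h$ the differential entropy, de Bruijn's identity for bounded $\xi$ reads $\frac{d}{dr}h(\xi_r)=\frac12J(\xi_r)$.

A density is \emph{$t$-uniformly log-concave} if its product with $e^{t|x|^2/2}$ is log-concave. The Poincar\'e constant $C_P(\nu)$ is the least constant such that ${\rm Var}_\nu f\le C_P(\nu)\int|\nabla f|^2d\nu$ for all smooth $f$. A convex body is \emph{isotropic} if its uniform law has mean $0$ and covariance $I$.

\subsection{Some known results}
We use the following facts.
\begin{itemize}
\item[(F1)] If $\xi$ is $t$-uniformly log-concave, then its Poincar\'e constant is at most $1/t$, and $(r+1/t)^{-1}I\preceq\nabla^2V_r\preceq r^{-1}I$ \cite{bl}.
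\item[(F2)] Every log-concave $\nu$ on $\R^n$ has $C_P(\nu)\le C\log n\,\|{\rm Cov}\,\nu\|_{op}$ \cite{klartag}.
\item[(F3)] If $X$ is isotropic and log-concave and $0<s\le c/\log n$, then
$\Pr(\|{\rm Cov}(X\,|\,sX+Z)\|_{op}>2)\le e^{-c/s^2}$. This is \cite[Lemma 5.2]{kl} combined with (F2).
\item[(F4)] An isotropic convex body satisfies $\K\subset(n+1)\B$ \cite{kls} and $\E\|Z\|_\K\le C\log n$ \cite[Theorem 1.5]{bk}.
\item[(F5)] For a symmetric convex body $\K$ there is a centered ellipsoid $\mathcal E$ such that, for all $\lambda\ge1$, $\K$ is covered by at most $e^{Cn/\lambda}$ translates of $\lambda\mathcal E$, and $\mathcal E$ by at most $e^{Cn/\lambda}$ translates of $\lambda\K$ \cite[Chapter 7]{pisier}.
\item[(F6)] For a symmetric convex body $\K$ and odd $m$, there is a sum of squares form of degree $2m$ with $\K\subset\G\subset\binom{n+m-1}{m}^{1/2m}\K$ \cite{barvinok}.
\end{itemize}

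In the next two lemmas, $f$ is smooth, and $f$ and its derivatives grow at most polynomially. The first lemma is standard.

\begin{lemma}\label{iter}
Let $\nu$ be log-concave and $j\ge1$. If $\int\nabla^if\,d\nu=0$ for $0\le i<j$, then $\int f^2d\nu\le C_P(\nu)^j\int|\nabla^jf|^2d\nu$. Every $f$ satisfies this hypothesis after subtracting a polynomial of degree less than $j$.
\end{lemma}
\begin{proof}
Apply the Poincar\'e inequality $j$ times. For the second claim, choose the homogeneous parts of the polynomial in order of decreasing degree.
\end{proof}

The second lemma is due to Bizeul and Klartag; see \cite{rate} and \cite[Theorem 40]{score}. As it is recent, we include a proof of the version we need.

\begin{lemma}\label{jackson}
Let $\xi$ be bounded and $t$-uniformly log-concave, and let $r>0$. Then
\[\min_{p\in\R[x]_k}\E\,(f-p)^2(\xi_r)\le\frac{4(r+1/t)}{k+1}\,\E|\nabla f(\xi_r)|^2.\]
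\end{lemma}
\begin{proof}
For $s\ge r$ put $\ell(s)=s+1/t$, $f_s(y)=\E[f(\xi_r)\,|\,\xi_s=y]$, $H_f=\E f_s(\xi_s)^2$ and $D_f=\E|\nabla f_s(\xi_s)|^2$. By Klartag and Putterman \cite[Proposition 2.3, (32), (33)]{kp}, we have $H_f'=-D_f$ and
\[D_f'=-\E(\Delta f_s-\nabla V_s\cdot\nabla f_s)^2-\E\langle\nabla^2V_s\nabla f_s,\nabla f_s\rangle\le-\frac{D_f^2}{H_f}-\frac{D_f}{\ell},\]
where the last step uses Cauchy-Schwarz and (F1). So $\ell D_f$ and $\ell D_f/H_f$ are nonincreasing.

Let $w$ be $f$ minus its orthogonal projection on $\R[x]_k$, and assume $w\ne0$. With $\delta=s^{-1/2}$,
\[w_s(\sqrt s\,z)=\frac{\E\,w(\xi_r)\exp(\delta z\cdot\xi_r-\delta^2|\xi_r|^2/2)}{\E\exp(\delta z\cdot\xi_r-\delta^2|\xi_r|^2/2)}.\]
The coefficient of $\delta^i$ in the exponential is a polynomial of degree $i$ in $\xi_r$. Hence the Taylor expansion of the numerator starts at order $k+1$. For small $\delta$ the quotient is $O(\delta^{k+1}e^{|z|+O(\delta^2)|z|^2})$, and so $H_w(s)=O(s^{-k-1})$, with constants depending on all the data. By monotonicity this forces $\ell D_w/H_w\ge k+1$ for all $s$. With $\tau=\ell(s)/\ell(r)$ and $a=(k+1)/2$, we obtain $H_w(s)\le\tau^{-2a}H_w(r)$.

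Integration by parts now gives $\int_r^\infty D_w\tau^a\,ds\le2H_w(r)$. Since $\ell D_f$ is nonincreasing, $\int_r^\infty D_f\tau^{-a}ds\le\ell(r)D_f(r)/a$. Polarizing the identity $H'=-D$, we conclude that
\[H_w(r)=\E(wf)(\xi_r)\le\int_r^\infty\sqrt{D_wD_f}\,ds\le\sqrt{2H_w(r)\,\ell(r)D_f(r)/a}.\qedhere\]
\end{proof}

\subsection{Polynomials with a controlled integral}
Fix $r_0,t\in(0,1)$ and an integer $k\ge1$, and put $T=1/t$. Let $\HH=L^2([r_0,T];\R[x]_k^n)$, where polynomial vector fields carry the Euclidean norm of their coefficients. For $p=(p_r)\in\HH$ define
\begin{equation}\label{gp}
g_p(x)=\frac n2\log(2\pi eT)+\frac{t|x|^2}{2}+\frac12\int_{r_0}^T\E\big(|p_r|^2-2\,\dv p_r\big)(x+\sqrt rZ)\,dr.
\end{equation}
Then $g_p\in\R[x]_{2k}$, and $p\mapsto g_p(x)$ is a convex quadratic function.

Formula (\ref{gp}) is the likelihood bound of score-based diffusion models \cite{hyvarinen,song}, restricted to polynomial fields. Bounding entropy with polynomial test fields along the heat flow is also familiar in free probability \cite{jekel}.

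\begin{thm}\label{cert}
{\rm (a)} For every $p\in\HH$, $\int_{\R^n}e^{-g_p}dx\le1$.

{\rm (b)} Let $\xi$ be bounded and $t$-uniformly log-concave. Let $p_r$ be the orthogonal projection of $\nabla V_r$ on $\R[x]_k^n$ with respect to the law of $\xi_r$. Then
\[\E g_p(\xi)\le h(\xi_{r_0})+\frac t2\,\E|\xi|^2+\frac{4n}{k\,t\,r_0}.\]
\end{thm}
\begin{proof}
For any bounded $\xi$, integration by parts gives $\E\,\dv p_r(\xi_r)=\E(p_r\cdot\nabla V_r)(\xi_r)$. With de Bruijn's identity this yields
\begin{multline}\label{ident}
\E g_p(\xi)=h(\xi_{r_0})+\Big[\frac n2\log(2\pi eT)+\frac t2\E|\xi|^2-h(\xi_T)\Big]\\
+\frac12\int_{r_0}^T\E|\nabla V_r-p_r|^2(\xi_r)\,dr.
\end{multline}
The bracket is the relative entropy of $\xi_T$ with respect to $\sqrt TZ$, so it is nonnegative. It is at most $\frac t2\E|\xi|^2$ because $h(\xi_T)\ge h(\sqrt TZ)$.

(a) Let $\xi$ have density proportional to $e^{-g_p}$ on a ball $R\B$. By (\ref{ident}),
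\[\E g_p(\xi)\ge h(\xi_{r_0})\ge h(\xi)=\E g_p(\xi)+\log\int_{R\B}e^{-g_p}dx.\]
Now let $R\to\infty$.

(b) Apply Lemma \ref{jackson} to each component of $\nabla V_r$. By (F1), the integrand in (\ref{ident}) is at most $8Tn/(kr^2)$. Integrating gives the claim.
\end{proof}

\section{Main result}

\begin{thm}\label{main}
There is a universal constant $C$ with the following property. For every convex body $\K\subset\R^n$ and every $0<\epsilon\le1/2$, there is a polynomial $g$ of degree at most $(\epsilon^{-1}\log2n)^C$ whose sublevel set $\G=\{x:g(x)\le1\}$ satisfies
\[\vol(\G\cap\K)\ge(1-\epsilon)\,\vol(\K)\qquad\text{and}\qquad\vol(\G)\le(1+\epsilon)^n\,\vol(\K).\]
\end{thm}

The proof is in \S\ref{proof-main}. No symmetry or smoothness of $\K$ is assumed, and $\vol(\G)$ is the volume of the entire sublevel set in $\R^n$.

\subsection{On the outliers}
The next result shows that Theorem \ref{main} fails if $\G$ must contain $\K$, even for non homogeneous polynomials.

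\begin{proposition}\label{lower}
For $2\le d\le n$ there is a symmetric convex body $\K\subset\R^n$ such that every $g\in\R[x]_d$ with $\K\subset\G$ satisfies
\[\Big(\frac{\vol(\G)}{\vol(\K)}\Big)^{1/n}\ge c\,\sqrt{\frac{n}{d\log(2n/d)}}.\]
\end{proposition}
\begin{proof}
Let $\nu$ be the uniform probability on $\B$. By Tchakaloff's theorem, $\nu$ has the same moments up to degree $d$ as a probability supported on $N\le\binom{n+d}{d}$ points $x_i\in\B$. These points span $\R^n$ because $d\ge2$. Let $\K={\rm conv}\{\pm x_i\}$. Urysohn's inequality gives
\[\Big(\frac{\vol(\K)}{\vol(\B)}\Big)^{1/n}\le\frac{\E\max_i|x_i\cdot Z|}{\E|Z|}\le C\sqrt{\frac{\log2N}{n}}\le C\sqrt{\frac{d\log(2n/d)}n}.\]
Suppose $\K\subset\G$ and put $f=1-g$, which we may assume nonzero. Then $\int f\,d\nu\ge0$, so $\int f_+d\nu\ge\frac12\|f\|_{L^1(\nu)}$. Polynomials of degree $d$ on a convex body satisfy $\|f\|_{L^2(\nu)}\le C^d\|f\|_{L^1(\nu)}$ \cite{cw}. By Cauchy-Schwarz, $\nu(\G)\ge\frac14C^{-2d}\ge c^n$.
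\end{proof}

\subsection{On the sample version}
Theorem \ref{main} gives a guarantee for the polynomial analogue of the minimum volume ellipsoid estimator.

\begin{corollary}\label{sample}
Let $0<\epsilon,\delta<1/3$ and let $d$ be the integer part of the degree bound in Theorem \ref{main}. Draw $N\ge C\epsilon^{-2}\big(\binom{n+d}{d}+\log\frac1\delta\big)$ independent uniform points from a convex body $\K$. Let $\rho$ be the infimum of $\vol(\G)$ over all $g\in\R[x]_d$ such that $\G$ contains at least $(1-2\epsilon)N$ of the points. With probability at least $1-\delta$, every such $\G$ covers a fraction at least $1-3\epsilon$ of $\K$, and
\[(1-3\epsilon)\,\vol(\K)\le\rho\le(1+\epsilon)^n\,\vol(\K).\]
\end{corollary}
\begin{proof}
The sets $\G$ form a class of VC dimension at most $\binom{n+d}d$. So with probability at least $1-\delta$, all their empirical frequencies are within $\epsilon$ of the true ones (\cite[\S8.3]{vershynin} and the bounded differences inequality). This gives the covering claim and the lower bound. It also makes the set of Theorem \ref{main} feasible, which gives the upper bound.
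\end{proof}

\section{The homogeneous case}

We return to the class of sets used in \cite{lasserre}. If the overlap is measured on the same scale as the volume ratio, the degree can be taken independent of the dimension.

\begin{thm}\label{hom}
Let $\K=-\K\subset\R^n$ be a convex body and $0<\epsilon\le1/2$. There is a positive definite form $g$, a sum of squares of degree at most $C\epsilon^{-12}$, such that
\[\vol(\G)=\vol(\K)\qquad\text{and}\qquad\vol(\G\cap\K)\ge(1-\epsilon)^n\,\vol(\K).\]
\end{thm}

The proof is in \S\ref{proof-hom}. It does not use (F2)--(F4).

\section{Conclusion}

The degree proportional to $n$ that the generalized L\"owner-John problem may require is caused by a small part of the body. Once that part is discarded, a polylogarithmic degree brings the volume ratio close to $1$ for every convex body. We do not know whether the factor $\log 2n$ in Theorem \ref{main} can be removed. We also do not know whether $g$ in that theorem can be taken convex, or homogeneous when $\K$ is symmetric.

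\section{Appendix}

\subsection{Gaussian coordinates for a noisy observation}
In this subsection and the next, $\K$ is isotropic and $X$ is uniform on $\K$. We put
\[L=\epsilon^{-1}\log2n,\qquad u=c_0L^{-3},\qquad\sigma=(\epsilon/n)^2,\qquad Y=uX+Z,\]
where $c_0$ is a small universal constant. Note that $L\ge2$ and $n/\epsilon\le e^L$.

\begin{lemma}\label{gauss}
There is a diffeomorphism $\Phi$ of $\R^n$ such that $W=\Phi^{-1}(Y)$ has law $\gamma$ and the following hold.

{\rm (a)} Let $\varphi$ be measurable with $|\varphi|\le R$, and let $F(y)=\E\varphi(y+Z'')$. For every $j\ge1$, the Hermite expansion of $F\circ\Phi$ truncated at degree $Cj^4$ has error at most $Re^{-j}$ in $L^2(\gamma)$.

{\rm (b)} There is a polynomial map $Q:\R^n\to\R^n$ of degree at most $10L$ such that the laws of $(X,Q(Y)+\sigma Z')$ and $(X,W)$ are within $8\epsilon^2$ in total variation.
\end{lemma}

\begin{proof}
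\emph{Step 1: the flow.} For $0\le s\le u$, the law of $X$ given $sX+Z=y$ is
\[\mu_{s,y}(dx)\ \propto\ \exp(s\,x\cdot y-s^2|x|^2/2)\,1_\K(x)\,dx.\]
Let $m_s(y)$ be its mean and $\pi_s(y)$ its Poincar\'e constant. By (F1), $s^2\pi_s\le1$, and the covariance is also bounded by $s^{-2}$. Hence (F2) and (F3) give, for $q\ge1$,
\begin{equation}\label{pi}
\|\pi_s(sX+Z)\|_{L^q}\le C\log n\,\big(2+s^{-2}e^{-c/(qs^2)}\big)\le Cq\log n.
\end{equation}

The field $m_s$ is smooth and bounded, with bounded derivatives of every order. Let $\Phi_s$ be its flow, so that $\partial_s\Phi_s=m_s\circ\Phi_s$ and $\Phi_0={\rm id}$. Up to scaling, this is the flow of Kim and Milman \cite{km}. For a test function $f$ we have $\frac{d}{ds}\E f(sX+Z)=\E(\nabla f\cdot m_s)(sX+Z)$. By uniqueness for the continuity equation, $\Phi_s$ maps $\gamma$ to the law of $sX+Z$. Put $\Phi=\Phi_u$ and $\Psi=\Phi^{-1}$.

\smallskip
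\emph{Step 2: derivatives of the field.} For a smooth map $F$, let $[F]_j$ be the operator norm of $\nabla^jF/j!$ as a linear map on the Euclidean space $(\R^n)^{\otimes j}$. Operator norms multiply under tensor products, so composing Taylor series gives
\begin{equation}\label{chain}
[F\circ H]_j\le\sum_{i=1}^j\,([F]_i\circ H)\sum_{j_1+\dots+j_i=j}[H]_{j_1}\cdots[H]_{j_i},
\end{equation}
where all $j_l\ge1$. We claim that
\begin{equation}\label{field}
[m_s]_i\le s^i\,\pi_s^{(i+1)/2},\qquad i\ge1.
\end{equation}
Write $\mu=\mu_{s,y}$. For a symmetric $i$-tensor $S$, consider the Appell polynomial
\[A_S(x)=\frac1{i!}\,\langle S,\nabla_\theta^i\rangle\,\frac{e^{\theta\cdot x}}{\int e^{\theta\cdot x'}\mu(dx')}\bigg|_{\theta=0}.\]
The $l$-th derivative in $x$ of this quotient has $\mu$-integral $\theta^{\otimes l}$. Therefore $\int\nabla^lA_S\,d\mu=0$ for $l<i$, and $\nabla^iA_S=S$. Lemma \ref{iter} gives $\|A_S\|_{L^2(\mu)}\le\pi_s^{i/2}|S|$. Also $\nabla^im_s[S]/i!=s^i\int(x-m_s)A_S\,d\mu$, and the covariance of $\mu$ is at most $\pi_sI$. This proves (\ref{field}).

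\smallskip
\emph{Step 3: derivatives of the flow.} Define
\[\alpha_i(w)=\int_0^us^i\,\pi_s(\Phi_s(w))^{(i+1)/2}\,ds.\]
Since $s^2\pi_s\le1$, we have $\alpha_i\le\alpha_1$. We claim that if $\alpha_i(w)\le\beta^{i-1}$ for $2\le i\le j$, then
\begin{equation}\label{flow}
\max\big\{[\Phi]_j(w),\ [\Psi]_j(\Phi(w))\big\}\le6^j\,e^{j\alpha_1(w)}\,\beta^{j-1}.
\end{equation}
The tensor $\nabla^j\Phi_s(w)/j!$ solves a linear differential equation with matrix $\nabla m_s(\Phi_s(w))$. Its source is bounded by the terms $i\ge2$ of (\ref{chain}) for $m_s\circ\Phi_s$, and its initial value is $0$ when $j\ge2$. Let $A(s)=\int_0^sv\,\pi_v(\Phi_v(w))\,dv$. Duhamel's formula, (\ref{field}) and induction on $j$ give $[\Phi_s]_j(w)\le b_je^{jA(s)}\beta^{j-1}$, where
\[b_1=1,\qquad b_j=\sum_{i\ge2}\ \sum_{j_1+\dots+j_i=j}b_{j_1}\cdots b_{j_i}.\]
Since $\frac16+\sum_{i\ge2}4^{-i}=\frac14$, induction shows that every partial sum of $\sum b_j6^{-j}$ is at most $\frac14$. So $b_j\le6^j$. The same argument applies to $\Psi$, which runs along the same trajectory backwards. This proves (\ref{flow}).

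\smallskip
\emph{Step 4: moments.} Write $\alpha_i$ for $\alpha_i(W)$. By (\ref{pi}) and Minkowski's inequality, for $q\ge1$,
\begin{equation}\label{mom}
\|\alpha_i\|_{L^q}\le(Cu^2q\,i\log n)^{(i+1)/2}.
\end{equation}
Next, split the integral defining $\alpha_1$ at $v=u/\sqrt q$. The part over $[v,u]$ is at most $\int_v^uds/s=\frac12\log q$. The part $\zeta$ over $[0,v]$ satisfies $\|q\zeta\|_{L^l}\le Cl\,u^2\log n$ for all $l\ge1$. If $c_0$ is small, summing the exponential series gives $\E e^{q\zeta}\le2$. Hence
\begin{equation}\label{expmom}
\E\,e^{q\alpha_1}\le2\,q^{q/2},\qquad q\ge1.
\end{equation}

\smallskip
\emph{Step 5: proof of} (a). Bessel's inequality for Hermite polynomials gives $|\nabla^iF|\le R\sqrt{i!}$, so $[F]_i\le R$. Taking $\beta=e^{\alpha_1}$ in (\ref{flow}) gives $[\Phi]_l\le(6e^{2\alpha_1})^l$ for all $l$. There are $2^{j-1}$ terms in (\ref{chain}), so $[F\circ\Phi]_j\le R(12e^{2\alpha_1})^j$. For a scalar function $[\,\cdot\,]_j=|\nabla^j\cdot|/j!$, and so (\ref{expmom}) yields
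\[\|\nabla^j(F\circ\Phi)\|_{L^2(\gamma)}\le R\,(Cj^2)^j.\]
For $D>j$, the part of the Hermite expansion above degree $D$ has norm at most $(D-j)^{-j/2}\|\nabla^j(F\circ\Phi)\|_{L^2(\gamma)}$. Take $D$ to be a large constant times $j^4$.

\smallskip
\emph{Step 6: proof of} (b). Let $j=\lceil10L\rceil$, $\beta=\max_{2\le i\le j}\alpha_i^{1/(i-1)}$ and $\kappa=Cu^2j\log n\le1$. Apply (\ref{mom}) with $q=4(j-1)/(i-1)$, for which $qi\le8j$. This gives $\E\beta^{4(j-1)}\le j\kappa^{2(j-1)}$. By (\ref{flow}), (\ref{expmom}) and Cauchy-Schwarz,
\[\E\,[\Psi]_j(Y)^2\le(Cj)^j\kappa^{j-1}.\]
The Poincar\'e constant of $Y$ is at most $1+Cu^2\log n\le2$. Apply Lemma \ref{iter} to the $n$ components of $\Psi$. If $c_0$ is small, we get a polynomial map $Q$ of degree less than $j$ with
\[\E|W-Q(Y)|^2\le2^jn\,j!^2(Cj)^j\kappa^{j-1}\le n\,(Cu^2j^4\log n)^{j-1}\le ne^{-9L}\le\sigma^4.\]
Conditioning on $(X,Y)$, the laws of $(X,Q(Y)+\sigma Z')$ and $(X,W+\sigma Z')$ are therefore within $\E|W-Q(Y)|/\sigma\le\epsilon^2$ in total variation.

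It remains to remove $\sigma Z'$ from the second pair. Given $X=x$, the density of $W$ is
\[\phi_x(w)=\gamma(w)\,\frac{\exp(u\,x\cdot\Phi(w)-u^2|x|^2/2)}{\E\exp(uX\cdot\Phi(w)-u^2|X|^2/2)}.\]
Thus $\nabla\log\phi_x(w)=-w+u\nabla\Phi(w)^T(x-m_u(\Phi(w)))$. Using $[\Phi]_1\le e^{\alpha_1}$, (\ref{expmom}) and (F4), we get $\E\int|\nabla\phi_X|\le\sqrt n+4(n+1)\le7n$. A translation by $z$ changes $\phi_x$ by at most $|z|\int|\nabla\phi_x|$ in $L^1$. So the laws of $(X,W+\sigma Z')$ and $(X,W)$ are within $7n^{3/2}\sigma\le7\epsilon^2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proof-main}
\begin{proof}
By affine invariance we may assume that $\K$ is isotropic. In (\ref{gp}) take
\[t=u^2/2,\qquad r_0=c_1L^{-16},\qquad k=\lceil(t\,r_0\,\epsilon^4)^{-1}\rceil\le CL^{26}.\]
By (F4) we can choose $c_1$ so that $\sqrt{r_0}\,\E\|Z\|_\K\le\epsilon^8$.

Put $\iota(x,z)=u\,x\cdot z+u^2|x|^2/2$. For every measurable map $p:\R^n\to\HH$, the change of variable $z\mapsto z-ux$ and Theorem \ref{cert}(a) give
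\begin{equation}\label{shift}
\E\int_{\R^n}\exp\big(-g_{p(ux+Z)}(x)-\iota(x,Z)\big)\,dx=\E\int_{\R^n}e^{-g_{p(Z)}(x)}\,dx\le1.
\end{equation}

\smallskip
\emph{Step 1: smoothing adds little entropy.} Let $b=\epsilon^4$ and $U(x)=\frac nb(\|x\|_\K-1)_+$. Then
\[\int e^{-U}dx=\vol(\K)\int_0^\infty(1+bs/n)^ne^{-s}ds\le\frac{\vol(\K)}{1-b},\]
and $\E U(X_{r_0})\le\frac nb\sqrt{r_0}\,\E\|Z\|_\K\le bn$. Hence
\begin{equation}\label{smooth}
h(X_{r_0})\le\E U(X_{r_0})+\log\int e^{-U}dx\le\log\vol(\K)+2\epsilon^4n.
\end{equation}

\smallskip
\emph{Step 2: a polynomial for each observation.} The law of $X$ given $Y+Z''=y$ is $t$-uniformly log-concave. Let $p(y)\in\HH$ be the family that Theorem \ref{cert}(b) associates with this law. The coefficients of $p_r(y)$ solve a nonsingular linear system whose entries are moments, so they are continuous in $(r,y)$. Put $\bar p(y)=\E\,p(y+Z'')$; the bound (\ref{coef}) below shows that this is well defined.

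We use in turn the convexity of $p\mapsto g_p(x)$, Theorem \ref{cert}(b), and (\ref{smooth}) with the fact that conditioning lowers entropy:
\begin{align*}
\E g_{\bar p(Y)}(X)\le\E g_{p(Y+Z'')}(X)&\le h(X_{r_0}\,|\,Y+Z'')+tn/2+4\epsilon^4n\\
&\le\log\vol(\K)+7\epsilon^4n.
\end{align*}
Let $\Theta=g_{\bar p(Y)}(X)+\iota(X,Z)-\log\vol(\K)$. Then $\E\Theta\le8\epsilon^4n$, and $\E e^{-\Theta}\le1$ by (\ref{shift}). The function $s+e^{-s}-1$ is nonnegative, and it is at least $c\epsilon^2n$ when $s\ge\epsilon n$. Markov's inequality gives $\Pr(\Theta\ge\epsilon n)\le C\epsilon^2$. Moreover $\E|\iota(X,Z)|\le2un\le2\epsilon^3n$, so
\begin{equation}\label{iota}
\Pr(|\iota(X,Z)|\ge\epsilon n)\le2\epsilon^2.
\end{equation}
Combining the two estimates,
\begin{equation}\label{first}
\Pr\big(g_{\bar p(Y)}(X)>\log\vol(\K)+2\epsilon n\big)\le C\epsilon^2.
\end{equation}

\smallskip
\emph{Step 3: polynomial dependence on the observation.} The field $p_r(y)$ is a projection of a score, so its mean square is at most $n/r_0$. Hence some $x_0\in\K\subset(n+1)\B$ satisfies $\E|p_r(y)(x_0+\sqrt rZ)|^2\le n/r_0$. Expanding in Hermite polynomials of $(x-x_0)/\sqrt r$ shows that each monomial coefficient of $p_r(y)$ has absolute value at most
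\begin{equation}\label{coef}
(nk/r_0)^{Ck}\le e^{C'kL},
\end{equation}
uniformly in $r$ and $y$. The number of coefficients and the length $T$ are also at most $e^{CkL}$. Directly from (\ref{gp}), for $x\in\K$ and $p,p'\in\HH$,
\begin{equation}\label{lip}
|g_p(x)-g_{p'}(x)|\le e^{CkL}\,(1+\|p\|_\HH+\|p'\|_\HH)\,\|p-p'\|_\HH.
\end{equation}

Apply Lemma \ref{gauss}(a) with $j=\lceil C_2kL\rceil$ to every coefficient of every $\bar p_r$. The truncated expansions form a polynomial map $P:\R^n\to\HH$ of degree $D\le Cj^4$, and
\[\E\|P(W)-\bar p(Y)\|_\HH\le e^{CkL-j}.\]
If $C_2$ is large, Markov's inequality and (\ref{lip}) give $|g_{P(W)}(X)-g_{\bar p(Y)}(X)|\le\epsilon n$ with probability at least $1-\epsilon^2$. By (\ref{first}),
\[\Pr\big(g_{P(W)}(X)>\log\vol(\K)+3\epsilon n\big)\le C\epsilon^2.\]
This event depends only on $(X,W)$. By Lemma \ref{gauss}(b), the same bound holds, with a larger $C$, when $W$ is replaced by $Q(Y)+\sigma Z'$. Because the replacement is made in total variation, no continuity estimate for $P$ is needed.

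\smallskip
\emph{Step 4: freezing the noise.} For $z,z'\in\R^n$ define
\[f_{z,z'}(x)=g_{P(Q(ux+z)+\sigma z')}(x)+\iota(x,z).\]
Since $g_p$ is quadratic in $p$, this is a polynomial in $x$ of degree at most $2k+20DL\le CL^{109}$. Let
\[\G_{z,z'}=\{x:f_{z,z'}(x)\le\log\vol(\K)+4\epsilon n\}.\]
Put $I(z,z')=\int e^{-f_{z,z'}}dx$, and let $\eta(z,z')$ be the fraction of $\K$ outside $\G_{z,z'}$.

By (\ref{shift}), applied for each fixed $z'$, we have $\E I(Z,Z')\le1$. By Step 3 and (\ref{iota}), $\E\eta(Z,Z')\le C_3\epsilon^2$. So some $(z,z')$ satisfies $I+\eta/(C_3\epsilon)\le1+\epsilon$. For this choice, $\eta\le2C_3\epsilon$ and
\[\vol(\G_{z,z'})\le e^{4\epsilon n}\,\vol(\K)\,I\le e^{5\epsilon n}\,\vol(\K).\]
To finish, run the argument with $c\epsilon$ in place of $\epsilon$, and add a constant to $f_{z,z'}$ so that the level becomes $1$.
\end{proof}

\subsection{Proof of Theorem \ref{hom}}\label{proof-hom}
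\begin{proof}
It suffices to find a positive definite sum of squares form of degree at most $C\epsilon^{-12}$ with
\begin{equation}\label{goal}
\vol(\G\cap\K)\ge e^{-C\epsilon n}\max\{\vol(\G),\vol(\K)\}.
\end{equation}
Indeed, the dilate $a\G$ with the same volume as $\K$ then has $a\ge e^{-C\epsilon}$. Both sets are star-shaped, so $a\G\cap\K\supset\min(a,1)(\G\cap\K)$. Replacing $\epsilon$ by $c\epsilon$ gives the theorem.

If $n\le\epsilon^{-10}$, then (F6) with the least odd $m\ge n/\epsilon^2$ gives (\ref{goal}). So assume $n>\epsilon^{-10}$. After a linear change of variables, the ellipsoid in (F5) is $\mathcal E=\sqrt n\,\B$.

\smallskip
\emph{Step 1: an even polynomial.} Let $\K'=\K\cap\epsilon^{-1}\mathcal E$. By the Brunn-Minkowski inequality, among translates of $\epsilon^{-1}\mathcal E$ the centered one has the largest intersection with $\K$. So (F5) gives $\vol(\K')\ge e^{-C\epsilon n}\vol(\K)$.

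Take $t=\epsilon^3$, $r_0=\epsilon^4$ and $k=\lceil\epsilon^{-8}\rceil$. Let $\xi$ have density proportional to $e^{-t|x|^2/2}$ on $\K'$. Since $t|x|^2\le\epsilon n$ on $\K'$, this density is at most $e^{C_1\epsilon n}/\vol(\K)$.

By (F5), $\epsilon^2\mathcal E$ is covered by $e^{C\epsilon n}$ translates of $\epsilon\K$. Adding $l$ copies shows that $\vol(\K+l\epsilon^2\mathcal E)\le e^{Cl\epsilon n}\vol(\K)$ for every integer $l\ge1$. The random integer $l=\lceil|Z|/\sqrt n\rceil$ has mean at most $2$, hence entropy at most $2$. Conditioning on it,
\[h(\xi_{r_0})=h(\xi+\epsilon^2Z)\le2+\E\log\vol(\K+l\epsilon^2\mathcal E)\le\log\vol(\K)+C\epsilon n.\]

Let $g_p$ be given by Theorem \ref{cert}(b), and let $F$ be the even part of $g_p-\log\vol(\K)$. Its degree is at most $d:=2k$. By Cauchy-Schwarz and the symmetry of $\xi$,
\[\int e^{-F}dx\le\vol(\K),\qquad\E F(\xi)\le C\epsilon n.\]
The density bound gives $\E e^{-F(\xi)-C_1\epsilon n}\le1$, which controls the negative part of $F(\xi)$. Hence $\E|F(\xi)|\le\lambda/2$ with $\lambda=C_2\epsilon n$. The sets $A_1=\K'\cap\{|F|\le\lambda\}$ and $A_2=\{F\le2\lambda\}$ therefore satisfy
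\[\vol(A_1)\ge\tfrac12e^{-C_1\epsilon n}\vol(\K),\qquad\vol(A_2)\le e^{2\lambda}\vol(\K).\]

\smallskip
\emph{Step 2: choice of a sphere.} Let $\omega(\rho,A)$ be the volume of $\{sx:0\le s\le1,\ x\in A,\ |x|=\rho\}$. Then $\vol(A)=\int_0^\infty\omega(\rho,A)\,n\,d\rho/\rho$.

By (F5), $\vol(\mathcal E)\le e^{C_3n}\vol(\K)$. So for a small $c$, at least half of the volume of $A_1$ comes from radii in $[c\sqrt n,\sqrt n/\epsilon]$. This interval has mass $n\log(1/c\epsilon)\le e^{C\epsilon n}$ for the measure $n\,d\rho/\rho$. Comparing integrals, it contains a radius $\rho$ with
\begin{equation}\label{radius}
\omega(\rho,A_1)\ge e^{-C\epsilon n}\big(\vol(\K)+\omega(\rho,A_2)\big).
\end{equation}

\smallskip
\emph{Step 3: the form.} Let $M=\lceil e^{C_3}/\epsilon\rceil^d$. As $n>\epsilon^{-10}$, we have $M\le e^{C\epsilon n}$. Cut $[-\lambda,\lambda]$ into $M$ equal intervals. The midpoint $b$ of one of them satisfies
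\[\omega\big(\rho,\K\cap\{|F-b|\le\lambda/M\}\big)\ge\omega(\rho,A_1)/M.\]
Since $F$ is even, multiplying homogeneous parts by even powers of $|x|/\rho$ gives a form $q$ of degree $d$ that equals $(F-b)/\lambda$ on the sphere $|x|=\rho$. Define
\[g(x)=\tfrac12\,(|x|/\rho)^{2d}+\tfrac12\,M^2q(x)^2.\]
This is a positive definite sum of squares of degree $2d\le C\epsilon^{-8}$. At points of that sphere where $|F-b|\le\lambda/M$ we have $g\le1$. Hence $\vol(\G\cap\K)\ge\omega(\rho,A_1)/M$.

The radial function of $\G$ is at most $2^{1/2d}\rho$ in every direction. In a direction $\theta$ with $\rho\theta\notin A_2$ we have $q(\rho\theta)\ge1$, so there it is at most $2^{1/2d}M^{-1/d}\rho$. Since $M^{-n/d}\vol(\rho\B)\le\vol(\K)$,
\[\vol(\G)\le2^{n/2d}\big(\omega(\rho,A_2)+\vol(\K)\big).\]
Finally $2^{n/2d}\le e^{\epsilon n}$, so these two bounds and (\ref{radius}) give (\ref{goal}).
\end{proof}

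\end{document}
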